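# An Active Server Can Read Training Features and Write Classifiers through Class-Wise Logits in Leaky-ReLU Networks with Small Initialization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In class-wise federated distillation, devices upload one averaged prediction per class, and the server returns an $M\times M$ table of soft labels. We ask how much these messages can convey when the uploads are summed over a noisy wireless channel. The devices follow the usual local update, while the server chooses its probability tables freely. The network is a Lipschitz backbone with bounded features, followed by a leaky-ReLU layer and a bias-free output layer. We assume $M\ge5$, a distillation weight of at least $2M$, a common Gaussian initialization of the last two layers, and suitable inverse-polynomial initialization scales and learning rate. For arbitrary unknown local datasets, we prove that polynomially many rounds suffice for two tasks. If the hidden layer is polynomially wide, the server can recover the labeled feature vectors of all training samples. At any width, it can rotate each neuron's output weights to any prescribed direction, on all devices at once. Consequently, for wide networks and a known finite input set with separated features, even a device holding one sample can be given the random-feature classifier learned from the pooled data. The round bound has large degree, and the recovery step uses exhaustive search.**

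***Index Terms*—Collaborative machine learning, knowledge distillation, over-the-air computation, controllability, data reconstruction.**

## I. Introduction

Collaborative machine learning (CML) over wireless links is limited by the cost of exchanging model parameters. Federated distillation [2] avoids this cost by exchanging class-averaged predictions, usually called *logits*. The `Air-CoKD` framework of Zhang et al. [1] gives each class a subcarrier and aggregates the logits by over-the-air computation (AirComp). In their MNIST experiment, a round carries 100 numbers instead of 582,026.

The analysis in [1] bounds the effect of aggregation errors on each device's *own* training loss. It leaves open the question behind the design: can class-wise logits give a device what the other devices know? The same question matters for privacy, since whatever the messages can teach they may also disclose. Three obstacles suggest a negative answer.

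- *Coarse supervision:* A table assigns the same target to all samples of a class. The parameter server (PS) does not know these samples, and one table must serve every device.
- *Missing classes and directions:* A device computes gradients only on its own data, which may be a single sample.
- *Averaged and noisy feedback:* The PS hears only a noisy sum of class averages, with unknown channel gains.

We show that all three can be overcome when the PS chooses the tables actively. The results concern networks ending in a leaky-ReLU layer and a bias-free output layer, under Assumptions 1–3 below. These require bounded features, at least five classes, a sufficiently large distillation weight, and a small common initialization and learning rate. Our contributions are as follows.

1) We show that one broadcast sequence can rotate the output weights of a single chosen neuron on every device, while leaving the other neurons in place. The PS learns how to address each neuron from the AirComp signal alone.
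2) We prove that, in polynomially many rounds, the PS can install any output layer with the initial neuron norms. At polynomial width, it can also recover all labeled training features. No distributional assumption is placed on the data.
3) For wide networks and finite input sets with separated features, we deduce that every device can match the margin error of any centralized random-feature learner, under arbitrary label skew.

These results describe what the interface permits. They do not assert that plain averaging of logits achieves the same effect.

Section II discusses earlier work. Sections III and IV give the protocol and the model, and Section V states the results. Section VI reduces training to an ideal control problem, Section VII solves that problem, and Section VIII concludes.

## II. Related Works

Class-wise distillation was introduced by Jeong et al. [2] and implemented over the air by Ahn et al. [3]. Seo et al. [4] analyzed co-distillation on common samples in the kernel regime, and noted that class-wise exchange rarely transfers a class that a device lacks. Afonin and Karimireddy [5] showed for kernel regression that distillation acts as a projection determined by the recipient's data. Our construction escapes such linear restrictions by using second-order effects of training the hidden layer.

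Cloud et al. [6] found that distillation on unrelated inputs can transfer behavior between models with a common initialization, and proved a one-step alignment result. Fenoglio et al. [7] built a federated method on this effect, using per-input logits on random inputs. Andersson et al. [8] treated the labels of individual known samples as controls for linearized training. Jha et al. [9] demonstrated label-only backdoors experimentally. On the privacy side, Fowl et al. [10] recover samples from gradients, and Takahashi et al. [11] attack logits computed on public data. Our PS has no gradients, public data, or per-sample targets. To our knowledge, neither full reconstruction nor arbitrary rotation of the output weights has previously been proved for class-wise logits.

Several tools are borrowed. Commutator loops are classical in control, and Marcotte et al. [12] used brackets of gradient fields to study conservation laws. Lemma 3 is the Fourier pulse synthesis of Pryor and Khaneja [13]. Locating kinks by finite differences is familiar from model extraction [14], and our way of selecting a neuron resembles slice selection in magnetic resonance imaging. Corollary 1 uses the sampling argument of Rahimi and Recht [15].

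## III. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $o_m$ for the $m$-th one-hot vector, and $H=\{v\in\mathbb R^M:\mathbf 1\cdot v=0\}$. The orthogonal projection onto $H$ is $P_H$.

### A. Class-Wise Distillation

There are $K$ devices with nonempty datasets $\mathcal D_k$ and $N$ samples in total. Sample $l$ has input $\xi_l$ and label $y_l\in\{1,\dots,M\}$, and belongs to device $k(l)$. Any device may lack any class.

In each round, the PS broadcasts without error a table whose rows $G_1,\dots,G_M$ are probability vectors. Each device draws a fresh mini-batch, taking a fixed positive number of samples uniformly from each class it holds. Let $\beta_l$ be the expected weight of sample $l$ in the batch average, so that $\sum_{l\in\mathcal D_k}\beta_l=1$.

With network output $f$ and $p=\operatorname{softmax}(f)$, the device computes the batch average $\phi_{k,m}$ of $p$ over each class $m$ that it holds. It then takes one gradient step, with learning rate $\eta$, on the batch average of the loss used in [1]:

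$$-\log p_y+\frac\gamma2\,\mathrm{KL}(G_y\,\|\,p).$$

The negative gradient of this loss with respect to $f$ is

$$r=o_y-p+\frac\gamma2(G_y-p).\tag{1}$$

### B. Over-the-Air Aggregation

After phase compensation, the PS receives on subcarrier $m$

$$Y_m=\sum_{k\text{ holding }m}q_{k,m}\phi_{k,m}+\mathbf n_m,\qquad \mathbf n_m\sim\mathcal N(0,\sigma_z^2I).\tag{2}$$

The gains $q_{k,m}\in[0,1]$ absorb fading, scheduling and power control, and have means at least $q_0>0$. Gains and noise are independent of each other and of the batches, and are i.i.d. across rounds. The PS knows neither the gains nor their means.

If sample $l$ is one of $n$ samples of class $m$ on device $k$, its *uplink weight* is

$$\nu_l=\mathbb E[q_{k,m}]/n\in[q_0/N,1].$$

## IV. System Model

Fix $\lambda\in(0,1)$ and let $\sigma(t)=\max(t,\lambda t)$, with any convention $\sigma'(0)\in[\lambda,1]$. Constants $C$ depend only on $\lambda$. Each device trains all parameters of the network

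$$f(\xi)=\sum_{i=1}^h(\alpha^{10}a_i)\,\sigma\big(\alpha^{11}w_i\cdot\bar x\big),\qquad \bar x=(x,1),\quad x=B_\vartheta(\xi)\in\mathbb R^d.\tag{3}$$

The trained weights are $\alpha^{10}a_i\in\mathbb R^M$, $\alpha^{11}w_i\in\mathbb R^{d+1}$ and $\vartheta$. We call $a_i,w_i$ the *normalized* weights. The backbone $B_\vartheta$ may be a convolutional network or the identity.

**Assumption 1** *(Backbone).* At the initial parameter $\vartheta^0$, every input satisfies $|B_{\vartheta^0}(\xi)|\le1/2$. On $|\vartheta-\vartheta^0|\le1$, the map $\vartheta\mapsto B_\vartheta(\xi)$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$, and the Jacobians used in backpropagation have norm at most $\Lambda$.

**Assumption 2** *(Initialization).* As in [1], all devices start from one model broadcast by the PS. Its normalized weights are independent standard Gaussians, independent of the data and of $\vartheta^0$.

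**Assumption 3** *(Hyperparameters).* $M\ge5$, $\gamma\ge2M$, $\eta=\alpha^{41}$, and $1/\alpha$ is an integer.

The component of $a_i$ along $\mathbf 1$ never changes and has no effect. We discard it, so $a_i$ is standard Gaussian in $H$. From now on, $a_i,w_i$ denote the initial weights and $x_l=B_{\vartheta^0}(\xi_l)$. Assumption 1 gives

$$3/4\le\bar x_l\cdot\bar x_{l'}\le5/4.\tag{4}$$

In one round, the current normalized weights $(a,w)$ of a neuron change by

$$\Delta a=\alpha^{42}\operatorname{avg}\big[r\,\sigma(w\cdot\bar x)\big],\qquad
\Delta w=\alpha^{40}\operatorname{avg}\big[(r\cdot a)\,\sigma'(w\cdot\bar x)\,\bar x\big],\tag{5}$$

where the average is over the batch and uses the current features.

## V. Main Results

**Theorem 1.** *Let $\Delta,\varepsilon,\delta\in(0,1)$ and*

$$\Pi=\frac{NMdh\gamma\Lambda(1+\sigma_z)}{q_0\Delta\varepsilon\delta}.$$

*There is a constant $C$ such that, under Assumptions 1–3 with $\alpha\le\Pi^{-C}$, the PS has a strategy of at most $\alpha^{-49}$ rounds. It broadcasts only probability tables, and uses only the initial model, $\lambda$, $\alpha$, the parameters in $\Pi$, and the signals (2). For every choice of local datasets, the following hold with probability at least $1-\delta$.*

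*(a) Reading. If*

$$h\ge C\,\frac{N^2d}{\Delta}\log\frac{2Nd}{q_0\Delta\delta},\tag{6}$$

*then for each class $m$ the PS outputs a set within Hausdorff distance $\Delta$ of $\{x_l:y_l=m\}$. The output is empty if no device holds that class.*

*(b) Writing. At any width, the PS may then choose arbitrary targets $a_i^\star\in H$ with $|a_i^\star|=|a_i|$, depending on all it has observed. At the end, on every device and for every $i$, the normalized output weights are within $\varepsilon$ of $a_i^\star$, the normalized hidden weights are within $\varepsilon$ of $w_i$, and the backbone parameter is within $\varepsilon$ of $\vartheta^0$.*

*Proof.* See Section VII. □

Taking $1/\alpha=\lceil\Pi^C\rceil$ makes the number of rounds polynomial in $\Pi$. To express the consequence for learning, consider the random-feature class

$$\mathcal F=\Big\{x\mapsto\mathbb E_{w\sim\mathcal N(0,I)}\big[\chi(w)\sigma(w\cdot\bar x)\big]\;:\;\chi:\mathbb R^{d+1}\to H,\ |\chi|\le1\Big\}.$$

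**Corollary 1.** *In the setting of Theorem 1, assume (6), and let the training inputs lie in a finite set, known to the PS, whose features are more than $2\Delta$ apart. Let any centralized rule map the pooled set of labeled inputs to $f^\star\in\mathcal F$. Fix a test distribution and $\kappa\in(0,1)$. For a suitable $\varepsilon$, inverse-polynomial in $NMdh\Lambda/(\delta\kappa)$, the PS can ensure with probability at least $1-2\delta$ that every device has test error at most*

$$\Pr\Big[f^\star_y(x)-\max_{m\ne y}f^\star_m(x)\le\kappa\Big]+\frac{32}{h\delta\kappa^2}.$$

*Proof.* See Appendix E. □

**Remark 1.** Corollary 1 covers devices holding one sample each, which therefore learn classes they have never seen. Since the centralized rule is arbitrary, it equally covers a PS that installs a harmful classifier.

**Remark 2.** The norm condition in (b) reflects a conservation law. Whatever the tables are, gradient flow preserves $|\alpha^{10}a|^2-|\alpha^{11}w|^2$ for each neuron [16]. Thus (b) approximates every output layer that this law allows when the hidden layer is unchanged. Training the hidden layer is nevertheless essential. With the hidden layer and backbone frozen, a device with one sample could move each row of its output matrix only along a line.

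## VI. Reduction to an Ideal Control Problem

### A. Cancelling the Hard Labels

For $v\in H$ with $|v|\le1/M$, the PS *applies $v$* by broadcasting

$$G_m=\frac2\gamma\Big[\Big(1+\frac\gamma2\Big)\frac{\mathbf 1}M-o_m+v\Big].$$

Each row sums to one, and is nonnegative because $\gamma\ge2M$. By (1), every sample on every device then has

$$r=v-\Big(1+\frac\gamma2\Big)\Big(p-\frac{\mathbf 1}M\Big).\tag{7}$$

The outputs are small, so $r$ is close to $v$.

### B. Sliding the Hidden Weights

Define

$$g_k(w)=\sum_{l\in\mathcal D_k}\beta_l\,\sigma'(w\cdot\bar x_l)\,\bar x_l.$$

By (4), $g_k(w)\cdot\bar x_l\in[3\lambda/4,5/4]$. Along any solution of $dW/d\rho=g_k(W)$, every preactivation $W\cdot\bar x_l$ therefore increases strictly and crosses zero once. The current point determines the signs just before and just after it. Hence there is a unique solution $W_k(w,\rho)$, $\rho\in\mathbb R$, with $W_k(w,0)=w$, and it is a polygonal line.

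The field $g_k$ is discontinuous, but its flow is stable, uniformly in the dataset.

**Lemma 1.** *Let $V$ be a polygonal curve on $[0,T]$ along which each $V\cdot\bar x_l$, $l\in\mathcal D_k$, increases at rate at least $\lambda/2$. If*

$$\Big|V(\rho)-w-\int_0^\rho g_k(V)\Big|\le\varepsilon_0\quad\text{for all }\rho,$$

*then $|V(\rho)-W_k(w,\rho)|\le e^{8/\lambda}\varepsilon_0$. The analogous statement holds for the reversed flow. In particular, $W_k$ is $C$-Lipschitz in $(w,\rho)$.*

*Proof.* See Appendix A. □

The *kink position* $\rho_{i,l}$ is the solution of $W_{k(l)}(w_i,\rho)\cdot\bar x_l=0$. It satisfies

$$\tfrac45|w_i\cdot\bar x_l|\le|\rho_{i,l}|\le\tfrac4{3\lambda}|w_i\cdot\bar x_l|.\tag{8}$$

### C. Two Ideal Operations

The *ideal state* consists of vectors $a_{k,i}\in H$, initially equal to $a_i$. Given a unit vector $u\in H$ and $t\in\mathbb R$, put

$$c_{k,i}=u\cdot a_{k,i},\qquad w_{k,i}(t)=W_k(w_i,c_{k,i}t),\qquad \omega_{k,i}(t)=|g_k(w_{k,i}(t))|^2.$$

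We call $c_{k,i}$ the *speed* of the neuron. The *kink times* of neuron $i$ are the numbers $\rho_{i,l}/c_{k(l),i}$. Between them, $\omega_{k,i}$ is constant.

For orthonormal $e,e'$, let $J_{e,e'}=e'e^\top-ee'^\top$, the generator of rotations in their plane. We use two operations.

- $\mathrm{Listen}(u,t)$ leaves the state unchanged and returns, for each class $m$,
$$F_m(t)=\sum_{l:y_l=m}\nu_l\sum_i a_{k(l),i}\,\sigma\big(w_{k(l),i}(t)\cdot\bar x_l\big).$$
- $\mathrm{Turn}(u,t,J,\theta)$, where $J=J_{e,e'}$ with $e,e'\in H\cap u^\perp$, performs for all $k,i$
$$a_{k,i}\leftarrow\exp\big(\theta\,\omega_{k,i}(t)J\big)a_{k,i}.$$

A Turn preserves all speeds along $u$. An operation is *$S$-admissible* if $|t|,|\theta|\le S$, all $|c_{k,i}|\ge1/S$, and, for a Turn, $t$ is at least $1/S$ from every kink time.

**Lemma 2.** *Let $S\ge4\Pi$ bound all $|a_i|$ and $|w_i|$, and let $\alpha\le S^{-C}$. Any adaptively chosen sequence of at most $S$ operations with $|t|,|\theta|\le S$ can be implemented in at most $\alpha^{-49}$ rounds. With probability at least $1-1/S$, the following holds as long as the operations are $S$-admissible. Every Listen value is estimated within $1/S$. After every operation, the actual parameters are within $1/S$ of $a_{k,i}$, $w_i$ and $\vartheta^0$.*

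*Proof.* See Appendix B. □

## VII. The Server Strategy

We now prove Theorem 1 in the ideal model, with Listen errors of size $1/S$. Fix orthonormal $u,u'\in H$, and put $c_i=u\cdot a_i$ and $z_i=a_i-c_iu$.

Markov's inequality, Gaussian small-ball bounds and (8) show that, for $L=(NMdh/\delta)^C$, the following hold with probability at least $1-\delta/4$, for all $l$ and $i\ne j$:

$$|a_i|,\,|w_i|,\,|\rho_{i,l}|\le L,\qquad
|c_i|,\ |z_i|,\ |\rho_{i,l}|,\ \Big|\frac{a_i}{|a_i|}-\frac{a_j}{|a_j|}\Big|\ \ge\frac1L.\tag{9}$$

Set

$$\ell=\frac{\varepsilon^2}{64L},\qquad \Gamma=\frac{\delta\ell}{48h^2N^2L^3},\qquad \zeta=\frac{\Gamma\ell}{32L}.$$

Call a list of speeds $(s_i)$ *separated* if

$$|\rho_{i,l}/s_i-\rho_{j,l'}/s_j|\ge\Gamma\quad\text{for all }i\ne j\text{ and all }l,l'.$$

Suppose that, given the hidden weights, the $s_i$ are independent with densities at most $2/\ell$. On $0<|s|\le L$, the map $s\mapsto\rho_{i,l}/s$ is injective, and its derivative has magnitude at least $L^{-3}$ by (9). Each of the at most $h^2N^2$ comparisons thus fails, with $|s_i|\le L$, with probability at most $4\Gamma L^3/\ell$. Therefore

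$$\Pr\big[\text{(9) holds, all }|s_i|\le L,\text{ and }(s_i)\text{ is not separated}\big]\le\delta/12.\tag{10}$$

This applies to $(c_i)$, and later to two more lists. We assume (9) and the separation of all three lists.

### A. Locating the Kinks

In the initial state,

$$F(t):=\sum_mF_m(t)=\sum_i a_i\,\Phi_i(t),\qquad
\Phi_i(t)=\sum_l\nu_l\,\sigma\big(W_{k(l)}(w_i,c_it)\cdot\bar x_l\big).$$

As $\rho$ increases, more preactivations become positive, so the slope of $W_k(w_i,\rho)\cdot\bar x_l$ increases by (4). Each summand of $\Phi_i$ is therefore convex. In particular, kinks from different samples or devices cannot cancel.

Thus $\Phi_i$ is piecewise linear and breaks exactly at the kink times of neuron $i$. At each such time $\tau$, its slope increases by

$$d_{i,\tau}\ge d_0:=\frac{3\lambda(1-\lambda)q_0}{4NL}.$$

The PS listens on a grid of step $\zeta$ covering $|t|\le L^2+1$ and estimates

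$$F(t+\zeta)-2F(t)+F(t-\zeta)=\sum_i a_i\sum_\tau d_{i,\tau}\,(\zeta-|t-\tau|)_+.\tag{11}$$

Since $2\zeta<\Gamma$, at most one neuron contributes. Hence (11) is either zero or a positive multiple of a single $a_i$. Its norm is at least $d_0\zeta/(2L)$ whenever a kink lies within $\zeta/2$ of $t$.

The PS keeps the grid points whose estimate has norm at least $d_0\zeta/(4L)$. It assigns each to the neuron whose known direction $a_i/|a_i|$ is nearest to that of the estimate. The estimation error is at most $4M/S$, so by (9) every assignment is correct for a sufficiently large polynomial $S$. Multiplying by $c_i$, the PS obtains each set $\{\rho_{i,l}\}_l$ within Hausdorff distance $L\zeta$.

### B. Rotating One Neuron

Consider a sliding direction, written $u$ here, with separated planned speeds $s_j$ satisfying $\ell/2\le|s_j|\le L$. Dividing the estimated kink positions by $s_j$ gives the planned kink times within Hausdorff distance $2L\zeta/\ell=\Gamma/16$. Assume that the kink times of the ideal state are also within $\Gamma/16$ of the planned ones. This is verified below.

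To select neuron $i$, take the union of the intervals of radius $\Gamma/4$ around its estimated kink times. This union has at most $N$ components $[t_-,t_+]$. It contains all kink times of neuron $i$ and none of any other neuron. Every endpoint is at least $\Gamma/8$ from every kink time.

For each component, perform

$$\mathrm{Turn}(u,t_+,J,\theta')\quad\text{and}\quad\mathrm{Turn}(u,t_-,J,-\theta'),\qquad
\theta'=\frac{\theta\operatorname{sign}(s_i)}{1-\lambda^2}.$$

For $j\ne i$, we have $\omega_{k,j}(t_+)=\omega_{k,j}(t_-)$, so the two rotations cancel.

For neuron $i$, the differences telescope to $\omega_{k,i}(+\infty)-\omega_{k,i}(-\infty)$. At one end all preactivations are positive, and at the other all are negative. The net operation is therefore

$$a_{k,i}\leftarrow\exp(\theta\,\Omega_kJ)\,a_{k,i},\qquad
\Omega_k=\Big|\sum_{l\in\mathcal D_k}\beta_l\bar x_l\Big|^2\in[1,5/4].\tag{12}$$

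The factor $\Omega_k$ is unknown and differs between devices. The next lemma removes it.

**Lemma 3.** *Let $X=J_{e,e'}$ act on a Euclidean space of dimension at least three, and let $|\theta|\le\pi$ and $\varepsilon_1\in(0,1)$. There are plane generators $J_n$ and angles $\theta_n$, whose number and size are polynomial in $1/\varepsilon_1$, such that*

$$\Big\|\prod_n\exp(\theta_n\Omega J_n)-\exp(\theta X)\Big\|\le\varepsilon_1\quad\text{for all }\Omega\in[1,2].$$

*Proof.* See Appendix C. □

Since $\dim(H\cap u^\perp)=M-2\ge3$, Lemma 3 and (12) give a *move*. It approximates any plane rotation fixing $u$ within $\varepsilon_1$, on neuron $i$ of every device. All other ideal vectors remain exactly unchanged. Any two vectors of $H$ with equal norms and equal $u$-coordinates are related by such a rotation.

Each neuron will undergo at most five moves, so $a_{k,i}$ stays within $5L\varepsilon_1$ of its planned value between moves. Speeds are constant during a move. If $5L\varepsilon_1\le\ell/4$, the kink times differ from the planned ones by at most $40L^2\varepsilon_1/\ell^2$. An inverse-polynomial $\varepsilon_1$ makes this at most $\Gamma/16$, as assumed.

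### C. Reading the Data

Define

$$\Psi_m(w)=\sum_{l:y_l=m}\nu_l\,\sigma(w\cdot\bar x_l).$$

For each $i$, the PS listens at $t=0$, moves $a_i=c_iu+z_i$ to $c_iu-z_i$, listens again, and moves it back. The two values of $F_m(0)$ differ by

$$2z_i\Psi_m(w_i)+O(NL^2\varepsilon_1).$$

Since $|z_i|\ge1/L$, this gives every $\Psi_m(w_i)$ to any prescribed inverse-polynomial accuracy.

Call a list of at most $N$ points with $|x_l|\le1/2$ and weights in $[q_0/N,1]$ a *candidate*. It defines a function $\Psi$ by the same formula. Let

$$t_0=\frac{(1-\lambda)q_0\Delta}{128N^2}.$$

**Lemma 4.** *Under (6), the following holds with probability at least $1-\delta/4$. Any two candidates with $\max_i|\Psi(w_i)-\Psi'(w_i)|<t_0/2$ are either both empty or have point sets within Hausdorff distance $\Delta$.*

*Proof.* See Appendix D. □

The PS estimates all $\Psi_m(w_i)$ within $t_0/5$. For each class it selects a candidate that fits the estimates within $t_0/5$. The true list is one such candidate, so Lemma 4 proves (a).

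### D. Writing the Classifier

A move cannot change the coordinate along its sliding direction. We therefore use three phases, with directions $u,u',u$. The PS draws the following independently for each $i$.

- The number $c_i'$ is uniform on $[\ell/2,\ell]$.
- The number $c_i''$ is uniform on an interval of length $\ell$ that lies in $\{c:\ell\le|c|\le|a_i|-\ell\}$ and within $2\ell$ of $u\cdot a_i^\star$.

The second interval exists because $|a_i|\ge1/L\ge64\ell$. Conditionally on the past, (10) applies to both lists.

In the first phase, the PS moves each $a_i$, fixing $u$, to a vector with $u'$-coordinate $c_i'$. This is possible because $c_i'\le|z_i|$. In the second phase it fixes $u'$ and changes the $u$-coordinate to $c_i''$. This is possible because $c_i'^2+c_i''^2\le|a_i|^2$.

In the third phase it fixes $u$ and moves to the point nearest $a_i^\star$ among those with norm $|a_i|$ and $u$-coordinate $c_i''$. Relative to $a_i^\star$, the $u$-coordinate differs by at most $2\ell$ and the transverse radius by at most $\sqrt{4L\ell}$. The distance is thus at most $\varepsilon/2$. Including the errors of the moves and of Lemma 2, the final error is at most

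$$\varepsilon/2+5L\varepsilon_1+1/S\le\varepsilon.$$

### E. The Overall Algorithm

**Algorithm 1:** Reading and writing through class-wise logits.

1. Listen along $u$ and assign the detected kinks to neurons by (11).
2. Flip and restore each neuron to estimate all $\Psi_m(w_i)$.
3. If (6) holds, fit a candidate to each class.
4. Choose the targets $a_i^\star$ and draw $c_i',c_i''$.
5. Run the three writing phases.

The parameters are chosen in the order $L,\ell,\Gamma,\zeta,\varepsilon_1,S,\alpha$. The number of operations, their parameters, and the reciprocals of all required margins are polynomial in $\Pi$ and do not depend on $S$. A sufficiently large $S=\Pi^C$ therefore makes every operation admissible, by induction along the run. The PS aborts if it would exceed $S$ operations or use a parameter larger than $S$.

The failure probability is at most $\delta/4$ for each of (9), the three uses of (10) together, Lemma 4, and Lemma 2. The claims about the hidden weights and the backbone follow from Lemma 2. This proves Theorem 1. □

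## VIII. Conclusion

Under Assumptions 1–3, class-wise logits let an active PS write the output layer of every device in polynomially many rounds, subject only to the neuron norms. At polynomial width they also reveal all labeled training features. Class averaging, superposition and channel noise therefore do not by themselves prevent knowledge transfer or data leakage.

The exponents have not been optimized, the schedule is far too long for deployment, and Step 3 is not claimed to be computationally efficient. Three extensions are left open: 1) standard initialization scales and small distillation weights, such as the value $\gamma=1$ used in [1]; 2) plain ReLU, for which sliding can permanently deactivate a neuron; and 3) reconstruction by a passive observer.

## Appendix A: Proof of Lemma 1

Write $W=W_k(w,\cdot)$. Both $V\cdot\bar x_l$ and $W\cdot\bar x_l$ increase strictly, so their signs differ on an interval $I_l$, up to endpoints. Since $|\bar x_l|\le2$,

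$$|V(\rho)-W(\rho)|\le\varepsilon_0+2\sum_l\beta_l\,|I_l\cap[0,\rho]|.$$

Order the nonempty intervals by their left endpoints, and put $E_l=\varepsilon_0+2\sum_{l'\le l}\beta_{l'}|I_{l'}|$.

At the left endpoint of $I_l$, the curves are within $E_{l-1}$, and their $l$-th preactivations have weakly opposite signs. The lagging preactivation is thus within $2E_{l-1}$ of zero. It increases at rate at least $\lambda/2$, so $|I_l|\le4E_{l-1}/\lambda$. Hence

$$E_l\le(1+8\beta_l/\lambda)E_{l-1},$$

and $\sum_l\beta_l=1$ gives the claim. The reversed flow is treated identically. Taking $V=W_k(w',\cdot)$ gives Lipschitz dependence on $w$, and $|g_k|\le2$ gives it in $\rho$. □

## Appendix B: Proof of Lemma 2

Here $O^*(\cdot)$ hides factors $S^C$ that are independent of $\alpha$.

*1) Implementation.* There are three building blocks.

- A *slide by $t$* applies $\operatorname{sign}(t)u/M$ for $\lfloor M|t|\alpha^{-40}\rfloor$ rounds.
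- A *loop* applies $e/M,\ e'/M,\ -e/M,\ -e'/M$ in turn, each for $M\alpha^{-36}$ rounds.
- A *hold* applies $0$ for $\alpha^{-48}$ rounds.

Listen consists of a slide by $t$, a hold, and a slide by $-t$. Turn replaces the hold by $\lfloor|\theta|\alpha^{-10}\rfloor$ loops, with $e,e'$ exchanged if $\theta<0$. In total there are $O^*(\alpha^{-46})$ rounds with $v\ne0$ and $O^*(\alpha^{-48})$ rounds with $v=0$. This gives the round bound.

*2) Uniform estimates.* For the analysis, stop the process if a normalized weight exceeds $S^3$ in norm or a backbone leaves its unit ball. The estimates below show that this does not occur on the event considered.

Before stopping, $|f|=O^*(\alpha^{21})$, so (7) gives $r=v+O^*(\alpha^{21})$. A backbone step has size $O^*(\alpha^{62})$ times the largest $|r|$ in the batch. Summing over all rounds, the backbone and the features move by $O^*(\alpha^{16})$. By (5), a hold changes the normalized weights by $O^*(\alpha^{13})$.

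Let $\hat g$ be the batch average of $\sigma'(w\cdot\bar x_l)\bar x_l$, with the initial features. Its conditional mean is $g_k(w)$. In each slide or side of a loop, the terms containing $\hat g-g_k(w)$ below form a martingale. It has $O^*(\alpha^{-40})$ increments of size $O^*(\alpha^{40})$.

By Doob's inequality, such a martingale stays below $\alpha^{12}$ except with probability $O^*(\alpha^{16})$. There are $O^*(\alpha^{-10})$ of them. We may therefore assume that all stay below $\alpha^{12}$, at a cost $O^*(\alpha^6)$ in probability.

*3) Slides.* Start from $(a^\circ,w^\circ)$, with norms at most $S^3/4$, $|a^\circ|\le2S$, and $c=u\cdot a^\circ$ satisfying $|c|\ge1/(2S)$. We claim that the slide ends at

$$\big(a^\circ,\ W_k(w^\circ,ct)\big)+O^*(\alpha^2).\tag{13}$$

The first component follows from (5). For the second, suppose $ct>0$; the other case uses the reversed flow. Interpolate the iterates linearly, advancing $\rho$ by $|c|\alpha^{40}/M$ per round.

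We have $r\cdot a=|c|/M+O^*(\alpha^2)$. Writing $\bar x_l'$ for the current features, the interpolated curve therefore has velocity

$$\operatorname{avg}\big[\sigma'(w\cdot\bar x_l')\,\bar x_l\big]+O^*(\alpha^2).$$

By (4), every $w\cdot\bar x_l$ increases at rate at least $\lambda/2$, for every realization of the batches.

The slopes $\sigma'(w\cdot\bar x_l')$ and $\sigma'(w\cdot\bar x_l)$ differ only when $|w\cdot\bar x_l|=O^*(\alpha^{16})$. By monotonicity, such rounds occupy a total $\rho$-length $O^*(\alpha^{16})$. Replacing $\hat g$ by $g_k(w)$ costs at most $\alpha^{12}$. Finally, $g_k$ is constant along each interpolation segment, except for at most $2N$ segments that meet a kink. Lemma 1 thus applies with $\varepsilon_0=O^*(\alpha^2)$, which proves (13).

*4) Loops.* Suppose that all preactivations have magnitude at least $\lambda/(4S^2)$. Then $g=g_k(w)$ is locally constant, and the feature drift does not affect the signs. Since $\sigma(t)=t\sigma'(t)$, applying $e/M$ changes $(a,w)$ in one round by

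$$\frac{\alpha^{40}}M A_e(a,w)+\text{a martingale increment}+O^*(\alpha^{56}),$$

where

$$A_e(a,w)=\big(\alpha^2(g\cdot w)\,e,\ (e\cdot a)\,g\big).$$

The operator $A_e$ is linear and has norm at most two. By the discrete Gronwall inequality, one side of the loop acts as $\exp(\alpha^4A_e)$ up to $O^*(\alpha^{12})$. For the four sides,

$$e^{-\alpha^4A_{e'}}e^{-\alpha^4A_e}e^{\alpha^4A_{e'}}e^{\alpha^4A_e}
=I+\alpha^8(A_{e'}A_e-A_eA_{e'})+O(\alpha^{12}).$$

Direct multiplication gives

$$(A_{e'}A_e-A_eA_{e'})(a,w)=\big(\alpha^2|g|^2J_{e,e'}a,\ 0\big).$$

A loop therefore acts as $(a,w)\mapsto(\exp(\alpha^{10}|g|^2J_{e,e'})a,w)$, up to $O^*(\alpha^{12})$. This map is an isometry, so errors add. All the loops of one Turn yield

$$\big(\exp(\theta|g|^2J)a,\ w\big)+O^*(\alpha^2).\tag{14}$$

Throughout these loops, $w$ stays within $O^*(\alpha^2)$ of its starting value. An initial preactivation margin of $\lambda/(2S^2)$ therefore suffices.

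*5) Accumulation.* Assume inductively that an operation starts at $(a^\circ,w^\circ)$ within $\alpha$ of $(a_{k,i},w_i)$. By (13) and Lemma 1, the first slide ends within $O^*(\alpha)$ of $(a_{k,i},w_{k,i}(t))$.

For an admissible Turn, the preactivations of $w_{k,i}(t)$ have magnitude at least $3\lambda/(4S^2)$. The actual signs thus agree with the ideal ones, and (14) applies with $|g|^2$ *exactly* equal to $\omega_{k,i}(t)$.

The rotation fixes $u$, so the return slide starts with speed $c+O^*(\alpha^2)$. The same is true after a hold. Since $W_k(W_k(w^\circ,ct),-ct)=w^\circ$, equation (13) and Lemma 1 show that the hidden weight returns within $O^*(\alpha^2)$ of its own starting value $w^\circ$.

Each operation therefore increases the distance from the ideal state by only $O^*(\alpha^2)$, without amplifying earlier errors. After $S$ operations the distance is still $O^*(\alpha^2)\le\alpha$. All weights remain below $4S^2$ in norm. This closes the induction and excludes stopping.

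*6) Measurements.* The softmax satisfies

$$P_Hp=f/M+O^*(|f|^2)\quad\text{for }f\in H.$$

During a hold, $M\alpha^{-21}P_HY_m$ consequently has conditional mean $F_m(t)+O^*(\alpha)$ and conditional variance $O^*(\alpha^{-42})$. The PS averages it over the $\alpha^{-48}$ rounds. The martingale part of this average has variance $O^*(\alpha^6)$, so it is at most $\alpha^2$ except with probability $O^*(\alpha^2)$.

A union bound over the operations and classes, with $\alpha\le S^{-C}$, completes the proof. □

## Appendix C: Proof of Lemma 3

The function $\theta/\max(|\Omega|,1)$ on $[-\pi,\pi]$ has an even, Lipschitz, $2\pi$-periodic extension. Its Fejér means give a polynomial $\sum_{j=0}^n b_j\cos(j\Omega)$ with uniform error at most $\varepsilon_1/4$, where $n=O(\varepsilon_1^{-2})$ and $|b_j|\le2\pi$.

Choose a unit vector $e''$ orthogonal to $e,e'$, and put $Y=J_{e,e''}$ and $Z=J_{e',e''}$. Then

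$$e^{\varphi Z}Xe^{-\varphi Z}=X\cos\varphi+Y\sin\varphi.$$

For a positive integer $Q$, three permitted factors give

$$e^{\pm j\Omega Z}\,e^{b_j\Omega X/(2Q)}\,e^{\mp j\Omega Z}=e^{A_{j,\pm}/Q},\qquad
A_{j,\pm}=\frac{b_j\Omega}2\big(X\cos j\Omega\pm Y\sin j\Omega\big).$$

For $\Omega\in[1,2]$, the sum of all $A_{j,\pm}$ is $\tilde\theta X$ with $|\tilde\theta-\theta|\le\varepsilon_1/2$. For skew-symmetric matrices, the Lie–Trotter bound is

$$\Big\|\Big(\prod e^{A_{j,\pm}/Q}\Big)^Q-e^{\tilde\theta X}\Big\|\le\frac{\big(\sum\|A_{j,\pm}\|\big)^2}{Q}.$$

Taking $Q=O(n^2/\varepsilon_1)$ finishes the proof. □

## Appendix D: Proof of Lemma 4

First fix two candidates such that a point $x_0$ of the first is at least $\Delta/2$ from every point $x'$ of the second. Write a standard Gaussian vector as $w=(v,b)$ and put $s=\Delta/(16N)$. Each of the conditions

$$|v|\le2\sqrt d,\qquad |v\cdot x_0|\le1,\qquad |v\cdot(x'-x_0)|\ge2s\ \text{ for all }x'$$

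fails with probability at most $1/4$. For the last one, each $x'$ contributes at most $4s/\Delta$. Fix $v$ satisfying all three, and let $D(b)=\Psi(v,b)-\Psi'(v,b)$.

We have

$$\sigma(t+s)-2\sigma(t)+\sigma(t-s)=(1-\lambda)(s-|t|)_+.$$

Suppose $|v\cdot x_0+b|\le s/2$. The second candidate then contributes nothing to the second difference of $D$, while every point of the first contributes a nonnegative amount. Hence

$$D(b+s)-2D(b)+D(b-s)\ge\frac{(1-\lambda)q_0s}{2N}=4t_0.$$

At least one of these three values of $D$ has magnitude at least $t_0$. As $b$ ranges over an interval of length $s$, the three arguments range over intervals with disjoint interiors, all inside $[-2,2]$. Thus $|D|\ge t_0$ on a subset of $[-2,2]$ of measure at least $s$. The Gaussian density there exceeds $1/20$, so

$$\Pr\big[\,|\Psi(w)-\Psi'(w)|\ge t_0,\ |w|\le2\sqrt{d+1}\,\big]\ge s/80.\tag{15}$$

Now round points and weights to nets of mesh $t_0/(24N\sqrt{d+1})$. This moves each point by at most $\Delta/4$. It changes $\Psi(w)$ by at most $t_0/4$ whenever $|w|\le2\sqrt{d+1}$. The number of rounded candidates is at most

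$$\exp\Big(CNd\log\frac{2Nd}{q_0\Delta}\Big).$$

For each rounded pair with the above separation, no $w_i$ satisfies the event in (15) with probability at most $e^{-hs/80}$. By (6), the union of these failures has probability at most $\delta/4$.

Outside this union, consider any two candidates such that a point of one is farther than $\Delta$ from all points of the other. Their rounded versions are separated by at least $\Delta/2$. The original functions therefore differ by at least $t_0/2$ at some $w_i$. The argument includes the case in which the second candidate is empty. □

## Appendix E: Proof of Corollary 1

Rounding the output of Theorem 1(a) to the nearest features of the known input set recovers the labeled set exactly. The PS can then compute $f^\star$ and a representing function $\chi$. These depend only on the true labeled set, and so are independent of the Gaussian weights.

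For each $i$, the PS draws a unit vector $U_i\in H$ with conditional mean $\chi(w_i)$, independently of $a_i$ and of the other neurons. It sets $a_i^\star=|a_i|U_i$. The function

$$\tilde f(x)=\frac1{h\,\mathbb E|a_1|}\sum_i a_i^\star\,\sigma(w_i\cdot\bar x)$$

is an average of independent terms with mean $f^\star(x)$.

Since $\mathbb E|a_1|^2\le\frac\pi2(\mathbb E|a_1|)^2$ and $\mathbb E\,\sigma(w\cdot\bar x)^2\le5/4$, we have $\mathbb E|\tilde f(x)-f^\star(x)|^2\le2/h$. Two applications of Markov's inequality show that, with probability at least $1-\delta$,

$$\Pr_{\rm test}\big[|\tilde f(x)-f^\star(x)|>\kappa/4\big]\le\frac{32}{h\delta\kappa^2}.$$

By Theorem 1(b) and (9), a positive multiple of each device's output is uniformly within $CL^2\Lambda\varepsilon$ of $\tilde f$. Take $\varepsilon=\kappa/(4CL^2\Lambda)$. Outside the displayed test event, the rescaled output is within $\kappa/2$ of $f^\star$. It therefore predicts correctly wherever the margin of $f^\star$ exceeds $\kappa$. □
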